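# One inequality suffices for the individually fair $k$-center with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Xu, Xu and Yang proved that a greedy algorithm and its binary-search refinement are $4$-approximations for the individually fair $k$-center with outliers (IF$k$CO). We give a simpler proof of this theorem, for the same algorithms and all instances. The earlier analysis uses three separate geometric arguments: for the outliers, for the centers, and for the optimal solution. We replace all three by one standard inequality. Used at scale $1$, it shows that the greedy solution is feasible. Used at the scale of the optimum, it shows that the optimum is at least $1/2$. An instance with eight vertices shows that the factor $4$ is exact for both algorithms.

**Keywords:** $k$-center · Individual fairness · Outliers · Greedy algorithm

## 1 Introduction

The $k$-center problem is a basic model of clustering, and simple greedy rules approximate it within a factor of $2$ [5, 7]. Its fair variants are of two broad kinds. Group fairness, as in Chierichetti et al. [3], concerns how classes of vertices are represented. Individual fairness gives each vertex its own guarantee.

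Jung et al. [8] measure the distance from a vertex to its center in units of the radius that encloses its $\lceil n/k\rceil$ nearest vertices. They show that a greedy algorithm keeps this ratio at most $2$ for every vertex, and that no solution keeps it below $1/2$ for every vertex. Their algorithm is essentially that of Plesník [11] and of Chan et al. [2]; Bajpai et al. [1] explain the connection with [11]. Later work relates this notion to proportional fairness [9], or combines it with a clustering cost [4, 10].

Han et al. [6] introduced the IF$k$CO, in which $q$ vertices may be left unserved. Their main result is that a basic and a refined algorithm are both $4$-approximations (Theorems 11 and 14 of [6]). Their proof is the simplest that we know of, and it rests on three geometric arguments:

1. A case distinction shows that the ball around a new center is removed from the candidates (Observation 6).
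2. A triangle inequality shows that the balls of two centers are disjoint (Observation 7).
3. Another triangle inequality, applied at the vertex farthest from an optimal center, bounds the optimum (Lemma 10).

Even without outliers, the upper and lower bounds are proved by different geometric arguments (Theorem 1 and Proposition 1 of [8]).

This note makes two contributions.

- **Contribution 1:** We derive the whole theorem from a single one-line inequality. Treating outliers exactly like centers that are selected later removes the first argument. Examining the vertex of *largest radius* in an optimal cluster turns the third argument into the second.
- **Contribution 2:** We show that both algorithms attain the factor $4$, so the shorter analysis loses nothing.

The inequality itself is not new. It underlies Plesník's analysis (see Theorem 2 of [1]), and Observation 7 of [6] uses it at scale $1$ for two centers. The two counting steps, packing disjoint balls and finding a large cluster, also come from [6, 8]. The simplification is that no other geometric fact is needed, even for the lower bound.

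Section 2 describes the problem and the greedy procedure. Section 3 contains the proof, which relies on no cited result. Section 4 gives the tight instance, and Section 5 discusses a consequence of the proof.

## 2 Preliminaries

### 2.1 Problem description

An IF$k$CO instance consists of a set $V$ of $n$ vertices, integers $k\ge 1$ and $0\le q<n$, and distances $d_{ij}=d_{ji}\ge 0$ that satisfy $d_{ii}=0$ and the triangle inequality. Put
$$m=\lceil (n-q)/k\rceil .$$
The *radius* $r_i$ of a vertex $i$, written $NR_q(i)$ in [6], is the least $t\ge0$ such that at least $m$ vertices, counting $i$, lie within distance $t$ of $i$. For $\lambda\ge 0$, let
$$B_\lambda(i)=\{v\in V: d_{iv}\le \lambda r_i\}.$$
Thus $B_1(i)$ contains $i$ and has at least $m$ vertices.

A solution $(S,O,\sigma)$ consists of centers $S\subseteq V$, outliers $O\subseteq V$, and an assignment $\sigma:V\setminus O\to S$. It is *feasible* when it has at most $k$ centers and at most $q$ outliers. Its *fairness ratio* is
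$$\alpha(S,O,\sigma)=\max_{i\in V\setminus O}\frac{d_{i\sigma(i)}}{r_i}.$$
As in [8], we read $0/0$ as $1$ and $c/0$ as $\infty$ for $c>0$. We write $OPT$ for the least fairness ratio of a feasible solution.

### 2.2 The greedy procedure

Both algorithms of [6] are built from the following procedure, with a parameter $\beta\ge1$. Ties are broken arbitrarily.

> **Greedy$(\beta)$**
>
> **Step 1.** Start with $P:=V$ and $S:=\emptyset$.
>
> **Step 2.** While $P\ne\emptyset$ and $|S|<k$, perform a round: select $s\in P$ of smallest radius, add it to $S$, and delete from $P$ every $i$ with $s\in B_\beta(i)$.
>
> **Step 3.** Let $O:=P$, let $\sigma$ send each vertex of $V\setminus O$ to a nearest center, and return $(S,O,\sigma)$.

The procedure runs in polynomial time. It deletes a vertex $i$ only when a center lies within distance $\beta r_i$ of it. So, by construction,
$$|S|\le k\qquad\text{and}\qquad \alpha(S,O,\sigma)\le\beta. \tag{1}$$

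## 3 A short analysis of the algorithms for the IF$k$CO

### 3.1 The basic algorithm

The basic algorithm (Algorithm 2 of [6]) is Greedy$(2)$. The following observation is our only use of the triangle inequality.

**Observation 1.** *If $r_j\le r_i$ and $B_\lambda(j)$ meets $B_\lambda(i)$, then $j\in B_{2\lambda}(i)$.*

*Proof.* A common vertex $v$ gives $d_{ij}\le d_{iv}+d_{jv}\le\lambda r_i+\lambda r_j\le 2\lambda r_i$. ∎

Taking $\lambda=1$ gives feasibility.

**Lemma 2.** *Greedy$(2)$ leaves at most $q$ outliers.*

*Proof.* Suppose that $i$ is still in $P$ after the round that selects $s$. Then $r_s\le r_i$ and $s\notin B_2(i)$, so by Observation 1 the ball $B_1(s)$ misses $B_1(i)$, and in particular misses $i$. This applies to every later center and to every outlier. Hence $O$ and the balls $B_1(s)$, $s\in S$, are pairwise disjoint. If $O\neq\emptyset$, then $|S|=k$, and so $|O|\le n-km\le q$. ∎

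Taking $\lambda=OPT$ gives the lower bound.

**Lemma 3.** *$OPT\ge 1/2$.*

*Proof.* Put $\lambda=OPT$, which we may assume finite. An optimal solution serves at least $n-q$ vertices with at most $k$ centers, so some center serves a set $C$ of at least $m$ vertices. That center lies in $B_\lambda(j)$ for every $j\in C$. If $i\in C$ has the largest radius, Observation 1 gives $C\subseteq B_{2\lambda}(i)$, and so $r_i\le 2\lambda r_i$ by the definition of $r_i$. This proves the lemma unless $r_i=0$, in which case the ratio of $i$ is already at least $1$. ∎

By (1) and Lemma 2, Greedy$(2)$ returns a feasible solution of fairness ratio at most $2$. By Lemma 3, $2\le 4\cdot OPT$. This proves the first of the two theorems.

**Theorem 4 (Han et al. [6]).** *On every IF$k$CO instance, the basic algorithm returns a feasible solution with $\alpha(S,O,\sigma)\le 2\le 4\cdot OPT$.*

### 3.2 The refined algorithm

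The refined algorithm (Algorithm 3 of [6]) takes an integer $l\ge0$ and makes $l$ attempts to lower $\beta$.

> **Refined$(l)$**
>
> **Step 1.** Store the output of Greedy$(2)$. Let $\beta_1:=1$, $\beta_2:=2$ and $\beta:=1$.
>
> **Step 2.** Repeat the following $l$ times. Run Greedy$(\beta)$. If it leaves at most $q$ outliers, store its output in place of the stored solution and let $\beta_2:=\beta$; otherwise let $\beta_1:=\beta$. Then let $\beta:=(\beta_1+\beta_2)/2$.
>
> **Step 3.** Return the stored solution.

Every stored solution comes from Greedy$(\beta)$ with $1\le\beta\le 2$. It has at most $q$ outliers, by Lemma 2 or by the test in Step 2. So (1) and Lemma 3 apply as before.

**Theorem 5 (Han et al. [6]).** *On every IF$k$CO instance and for every $l\ge0$, the refined algorithm returns a feasible solution with $\alpha(S,O,\sigma)\le 2\le 4\cdot OPT$.*

## 4 A tight instance

Jung et al. [8] use four-cycles to attain the fairness ratio $2$, and a star to attain $1/2$. With outliers, one copy of each makes both bounds tight on the same instance.

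**Example 1.** Take a cycle $a_1a_2a_3a_4$ with edges of length $1$, and a star with hub $h$, three leaves, and edges of length $2$. Use shortest-path distances within each part and distance $10$ between the parts. Let $k=2$ and $q=3$, so that $m=3$. The radii are $1$ on the cycle, $2$ at the hub, and $4$ at the leaves.

The centers $a_1,h$ with the outliers $a_2,a_3,a_4$ have fairness ratio $2/4$. Hence $OPT=1/2$ by Lemma 3.

For $1\le\beta\le2$, Greedy$(\beta)$ first selects a cycle vertex, say $a_1$. No center on the cycle deletes a star vertex, since $10>2\cdot4$.

- If $\beta=2$, the first round deletes the whole cycle, and the second center is $h$. The vertex $a_3$ is served at distance $2$, so the fairness ratio is $2$.
- If $\beta<2$, then $a_3$ survives the first round and becomes the second center. All four star vertices are outliers, so the refined algorithm rejects this output.

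Both algorithms therefore return a solution of fairness ratio $2=4\cdot OPT$, for every $l$ and every way of breaking ties.

## 5 Discussions

The factor $4$ is the constant of Observation 1, paid twice. This gives a bound for other distance functions without further work. Suppose that the triangle inequality is replaced by
$$d_{ij}\le K\max\{d_{iv},d_{jv}\}\qquad\text{for all } i,j,v\in V,$$
where $K\ge1$. Then Observation 1 holds with $K\lambda$ in place of $2\lambda$. The proofs of Lemmas 2 and 3, with $K$ in place of $2$, show that Greedy$(K)$ is feasible and that $OPT\ge1/K$. Hence Greedy$(K)$ is a $K^2$-approximation. Ultrametrics have $K=1$, so on them the refined algorithm is exact whenever $l\ge1$.

For general metrics, Example 1 shows that a factor below $4$ requires a different algorithm. A factor of $2$ is achievable when $q=0$ [1, 11]. It would be interesting to know whether an equally simple method beats $4$ for all $q$.
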